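\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{insight}{Insight}

\title{Equilibria and Local Stability of the\\ Reduced BBR Fluid Model, without Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scherrer, Legner, Perrig and Schmid identified equilibria of BBRv1 and BBRv2 in a reduced single-bottleneck fluid model. They studied the local stability of these equilibria through the eigenvalues of three Jacobian matrices.

We give short direct proofs of their five theorems. One quadratic Lyapunov function serves both BBRv2 and shallow-buffer BBRv1. A second function handles deep-buffer BBRv1, including the side of the equilibrium that the original linearization omits. As in the original, stability of BBRv2 and of deep-buffer BBRv1 assumes equal propagation delays and a queue only at the bottleneck, and for the latter it refers to total rate and queue length. Two qualifications turn out to be necessary: the deep-buffer BBRv1 theorems require at least two active senders, and a lone BBRv2 sender requires a convention at the empty queue.
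\end{abstract}

\section{Introduction}

A sender using the BBR congestion-control algorithm~\cite{bbr} estimates the available bandwidth by briefly raising its rate and measuring how much gets delivered. When several senders do so on one link, it is not obvious that their estimates settle. Scherrer et al.~\cite{slps} addressed this question with a fluid model. Their main theoretical result is the identification of asymptotically stable equilibria in three regimes: BBRv1 with a deep buffer, BBRv1 with a shallow buffer, and BBRv2.

Their argument treats each regime separately. It computes Jacobians of orders $2$, $N$ and $N+1$, where $N$ is the number of senders, and solves an eigenvalue problem for each. In the deep-buffer regime, moreover, the vector field has a kink at the equilibrium, and only one side of the kink is linearized.

In this paper, we work with the nonlinear equations directly. In the variables of the bandwidth estimates, the three regimes share one equation and differ in a scalar probing gain. We keep the theorem numbers of~\cite{slps} and contribute the following:
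\begin{itemize}
\item We read off the equilibria of deep-buffer BBRv1 (for $N\ge2$) and of BBRv2 (with a nonempty queue) from one linear identity.
\item We show that one quadratic form decreases along the estimates of shallow-buffer BBRv1. With equal delays and a single nonempty queue, BBRv2 has the same estimate dynamics, and its queue merely follows their sum.
\item For $N\ge2$ deep-buffer BBRv1 senders with equal delays and a single queue, we prove local asymptotic stability of total rate and queue length on both sides of the kink.
\end{itemize}
All results concern the reduced model of~\cite[\S5]{slps}, which we restate in full. The single-sender exceptions are explained in \S\ref{sec:scope}.

\section{Network Fluid Model}

We consider $N$ senders that share one bottleneck link. All rates and queue lengths are divided by the capacity $C$ of this link. Thus the capacity is $1$, and the bottleneck queue length $q\ge0$ is also its queuing delay. Multiplying by $C$ restores the units of~\cite{slps}.

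\paragraph{Latency.} Sender $i$ has propagation delay $d_i>0$ and total queuing delay $Q_i\ge q$ on its path. Queues at other links, if any, are treated as given. We put
\[
\delta_i=\frac{d_i}{d_i+Q_i}\in(0,1],\qquad \Delta_i=2\delta_i .
\]

\paragraph{Queue Length.} If sender $i$ sends at rate $x_i$, then
\begin{equation}\label{eq:q}
\dot q=y-1,\qquad y=\sum_i x_i,
\end{equation}
except that $q$ cannot fall below zero or exceed the buffer size. A buffer is \emph{deep} if it is larger than the equilibrium queue under discussion. It is \emph{shallow} if it forces $\Delta_i\ge 5/4$ for all $i$.

\section{BBR Fluid Model}

Sender $i$ keeps a bandwidth estimate $b_i$, written $x_i^{\mathrm{btl}}$ in~\cite{slps}. It normally sends at rate $x_i=\beta_ib_i$ and probes at rate $\alpha_ib_i$, where
\begin{align*}
\text{BBRv1:}&\quad \alpha_i=\min(\tfrac54,\Delta_i),\quad \beta_i=\min(1,\Delta_i);\\
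\text{BBRv2:}&\quad \alpha_i=\tfrac54\delta_i,\quad \beta_i=\delta_i .
\end{align*}
This common notation is borrowed from~\cite{sps}. The estimate moves toward the rate delivered during a probe:
\begin{equation}\label{eq:b}
\dot b_i=x_i^{\max}-b_i,\qquad
x_i^{\max}=\begin{cases}
\dfrac{\alpha_ib_i}{y+(\alpha_i-\beta_i)b_i}&\text{if }q>0,\\[2mm]
\alpha_ib_i&\text{if }q=0.
\end{cases}
\end{equation}
A sender with $b_i=0$ stays silent and affects nobody. Hence $N$ counts only active senders, and \emph{all estimates are positive} throughout. We write
\[
S=\sum_i b_i,\qquad b^*=\frac5{4N+1}.
\]

\paragraph{Lone-Sender Convention.} For BBRv2 with $N=1$, we use the first line of~\eqref{eq:b} also at $q=0$. No other case uses this convention.

\section{Theoretical Analysis}

This section derives the equations that we need and states the five theorems. Their proofs are in Appendix~\ref{sec:proofs}.

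\subsection{BBRv1 Stability Analysis}

\subsubsection{Model Reduction}

Suppose that $q>0$ and that all senders have the same coefficients $\alpha$ and $\beta$. Then $y=\beta S$, so $\beta$ cancels from~\eqref{eq:b} and only the \emph{gain} $g=\alpha/\beta\ge1$ remains:
\begin{equation}\label{eq:g}
\dot b_i=b_i\left(\frac{g}{S+(g-1)b_i}-1\right).
\end{equation}
In a shallow buffer we have $g=5/4$, whatever the delays, and \eqref{eq:g} reads
\begin{equation}\label{eq:z}
\dot b_i=-\frac{b_i}{4S+b_i}\,z_i,\qquad z_i=4S+b_i-5 .
\end{equation}

\subsubsection{Stability Analysis}

\begin{definition}[\cite{slps}]
With a deep buffer, a state is an \emph{equilibrium} if $y=1$ and $\dot b_i=0$ for all $i$. With a shallow buffer, excess traffic is dropped, and only $\dot b_i=0$ is required.
\end{definition}

For either version of BBR, if $q>0$ and $y=1$, then~\eqref{eq:b} gives
\begin{equation}\label{eq:E}
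\dot b_i=0\iff(\alpha_i-\beta_i)\,b_i=\alpha_i-1 .
\end{equation}

\begin{theorem}\label{t1}
For $N\ge2$ BBRv1 senders and a deep buffer, the equilibria are exactly the states with $S=1$ and $Q_i=d_i$ for all $i$.
\end{theorem}

If only the bottleneck has a queue, such a state exists only when all $d_i$ are equal. Every split of the capacity is then an equilibrium, so no single split attracts all its neighbors. Stability is therefore understood in the variables $(y,q)$, as in~\cite{slps}.

\begin{theorem}\label{t2}
Let $N\ge2$ BBRv1 senders have propagation delay $d$, a deep buffer, and a queue only at the bottleneck. Then $(y,q)=(1,d)$ is asymptotically stable: for every neighborhood of $(1,d)$ there is a smaller one such that every solution starting in the smaller one, with any positive split of the rates, stays in the larger one and satisfies $(y,q)\to(1,d)$.
\end{theorem}

A shallow buffer, in contrast, singles out one split.

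\begin{theorem}\label{t3}
For $N\ge1$ BBRv1 senders with arbitrary delays and a shallow buffer, the equilibria are exactly the states with $q>0$ and $b_i=b^*$ for all $i$. This perfectly fair vector of estimates is asymptotically stable for the dynamics~\eqref{eq:z} of the nonempty queue.
\end{theorem}

\subsection{BBRv2 Stability Analysis}

\subsubsection{Model Reduction}

Suppose that all senders have propagation delay $d$ and that only the bottleneck has a queue. Then all $\delta_i$ equal $d/(d+q)$, and the gain is $5/4$. So the estimates again obey~\eqref{eq:z}, in which $q$ does not appear. With
\[
S^*=Nb^*,\qquad q^*=d(S^*-1)=\frac{N-1}{4N+1}\,d,
\]
the queue equation $\dot q=dS/(d+q)-1$ becomes
\begin{equation}\label{eq:lag}
(d+q)\,\dot q=d\,(S-S^*)-(q-q^*).
\end{equation}

\subsubsection{Stability Analysis}

\begin{theorem}\label{t4}
Consider BBRv2 senders with a deep buffer, where either $q>0$, or $N=1$ with the lone-sender convention. A state is an equilibrium if and only if $y=1$ and $x_i=5\delta_i-4$ for all $i$. In particular, if
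\[
Q_i=\frac{N-1}{4N+1}\,d_i\quad\text{for all }i,
\]
then the unique equilibrium with these delays is perfectly fair, with $x_i=1/N$ and $b_i=b^*$.
\end{theorem}

If only the bottleneck has a queue, this relation again forces equal propagation delays.

\begin{theorem}\label{t5}
Let $N$ BBRv2 senders have propagation delay $d$, a deep buffer, and a queue only at the bottleneck. Use the lone-sender convention if $N=1$. Then the equilibrium $(b_1,\dots,b_N,q)=(b^*,\dots,b^*,q^*)$ is asymptotically stable.
\end{theorem}

\section{Insights and Discussion}

\subsection{Insights into the Dynamics}

The proofs explain why the fraction $(N-1)/(4N+1)$ arises for both versions of BBR.

\begin{insight}\textbf{One Surplus, Two Outcomes.}
In the settings of Theorems~\ref{t3} and~\ref{t5}, the estimates follow the same equation, and their equilibrium sum exceeds the capacity by $S^*-1=(N-1)/(4N+1)$. Shallow-buffer BBRv1 loses this surplus as dropped traffic. BBRv2 turns it into the queuing delay $d(S^*-1)$.
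\end{insight}

They also show that the two sides of the deep-buffer equilibrium are stable for different reasons.

\begin{insight}\textbf{Two Restoring Forces.}
In the setting of Theorem~\ref{t2}, the congestion window drains a queue above $d$. A queue below $d$ is refilled because competing probes overestimate the capacity in total.
\end{insight}

\subsection{Insights into the Hypotheses}\label{sec:scope}

Our statements spell out conditions that the statements in~\cite{slps} do not mention. None of them can be dropped.

\paragraph{One BBRv1 Sender.} If $N=1$, then $b_1=1$ is an equilibrium together with \emph{every} $q\in(0,d]$, because $y=1$ and $x_1^{\max}=1$. So Theorems~\ref{t1} and~\ref{t2} are false for a single active sender.

\paragraph{BBRv2 at an Empty Queue.} The second line of~\eqref{eq:b} is stationary only if $\delta_i=4/5$, whereas the fair equilibrium has $\delta_i=(4N+1)/(5N)$. So Theorem~\ref{t4} needs the first line, which is also the one used in the original proof. For $N=1$ we have $q^*=0$, hence the lone-sender convention. It says that a probe cannot be delivered faster than the link capacity, and near the equilibrium it agrees with the later model of~\cite[Eq.~(11)]{sps}.

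\section{Related Work}

The model, the equilibria and the stability assertions are due to Scherrer et al.~\cite{slps}, and we know of no other proof of their theorems. The closest later work is by Scherrer, Perrig and Schmid~\cite{sps}, who analyze competition between BBR and CUBIC. Their equilibrium conditions for BBR are of the same kind as~\eqref{eq:E}. Sarpkaya et al.\ compare the full fluid model with experiments~\cite{sharing} and extend it to the PI2 queuing discipline~\cite{pi2}. The window-limited operation of BBRv1 was observed by Hock et al.~\cite{hock}, and its steady state was also studied by Arun et al.~\cite{arun}.

Our tools are classical. MacArthur~\cite{mac} observed that symmetric competition equations minimize a quadratic form, and our proof of Theorem~\ref{t3} applies this idea to BBR. Kelly, Maulloo and Tan~\cite{kelly} used Lyapunov functions of this gradient type for rate control. The proof of Theorem~\ref{t2} adapts the usual energy argument for a damped oscillator and uses LaSalle's invariance principle~\cite{lasalle}. It also uses the observation, due to the designers of BBR~\cite{note}, that a probe benefits a smaller flow proportionally more than a larger one.

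\section{Conclusion}

The equilibria and local stability results of~\cite{slps}, with the qualifications of \S\ref{sec:scope}, follow from one equilibrium identity, two explicit Lyapunov functions and a scalar comparison. The key step is to keep the bandwidth estimates as state variables, because the window factor then cancels from their equation. With unequal propagation delays and a binding window, this cancellation fails, and our stability proofs do not cover that case.

\appendix
\section{Analysis Proofs}\label{sec:proofs}

We use two textbook facts about autonomous equations with a locally Lipschitz right-hand side~\cite[Theorem~4.1 and Lemma~4.1]{khalil}.
\begin{itemize}
\item \emph{Lyapunov.} An equilibrium is asymptotically stable if some $C^1$ function has a strict minimum there and a negative time derivative at all other nearby points.
\item \emph{LaSalle.} A solution confined to a compact subset of the domain approaches its set of limit points, and this set is invariant. A continuous function that is nonincreasing along the solution converges, and so is constant on that set.
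\end{itemize}

\subsection{Proof of Theorem~\ref{t1}}

The condition $Q_i=d_i$ means $\Delta_i=1$. If it holds for all $i$ and $S=1$, then $y=1$, and both lines of~\eqref{eq:b} give $\dot b_i=0$.

Conversely, take an equilibrium. If $q=0$, then~\eqref{eq:b} gives $\alpha_i=1$, so $\Delta_i=1$. Now let $q>0$. If $\Delta_i>1$, then $\beta_i=1<\alpha_i$, and~\eqref{eq:E} gives $x_i=b_i=1=y$. This is impossible with a second active sender. Hence $\alpha_i=\beta_i=\Delta_i$, and~\eqref{eq:E} gives $\Delta_i=1$. In both cases $S=y=1$. \qed

\subsection{Proof of Theorem~\ref{t2}}

Put
\[
s=S-1,\qquad s^-=\max(0,-s),\qquad e=\Delta-1=\frac{d-q}{d+q}\le1 .
\]
Since $y=\min(1,\Delta)\,S$, we may use $(s,q)$ in place of $(y,q)$. The gain is $g=1$ for $e\le0$, and $g=1+\min(\frac14,e)$ for $e\ge0$. Summing~\eqref{eq:g} gives
\[
\dot s=h-s,\qquad h=\sum_i\frac{g\,b_i}{S+(g-1)b_i}-1 .
\]
If $e\le0$, then $h=0$. If $e>0$, then every denominator lies strictly between $S$ and $gS$, because $0<b_i<S$. In that case $0<h<g-1\le e$.

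\paragraph{Stability.} Define
\[
E=\frac{s^2}{2}+\int_d^q\frac{r-d}{r+d}\,dr,\qquad V=E+s^- .
\]
Then $\dot E=s(h-s)-e\dot q$. We have $\dot q=s$ for $e\ge0$, and $\dot q=\Delta s+e$ for $e\le0$. Hence
\begin{align}
e\ge0:\quad&\dot E=-s^2-(e-h)s\le-s^2+s^-&&\text{as }0\le e-h\le1,\nonumber\\
e\le0:\quad&\dot E=-s^2-\Delta es-e^2\le-s^2/2&&\text{as }0<\Delta\le1.\label{eq:side}
\end{align}
The function $s^-$ is locally Lipschitz in time. Since $h\ge0$, its derivative is at most $-s^-$ wherever it exists. Therefore
\begin{equation}\label{eq:V}
\dot V\le-s^2/2\quad\text{almost everywhere.}
\end{equation}
The function $V$ is continuous, depends only on $(s,q)$, and is positive except at $(0,d)$, where it vanishes. Take any small closed box around $(0,d)$. A solution that starts inside it, with $V$ below its minimum on the boundary, never leaves it. This proves stability, uniformly in the split.

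\paragraph{Convergence.} By~\eqref{eq:g}, the growth rate $\dot b_i/b_i$ is a nonincreasing function of $b_i$, the same function for all senders. So $b_i/b_j$ cannot increase while it exceeds $1$, and all these ratios stay bounded. The solution thus stays in a compact set on which all $b_i$ and $q$ are positive, and LaSalle's principle applies.

Along any solution in the limit set, $V$ is constant, so $s\equiv0$ by~\eqref{eq:V}. Then $h=\dot s+s\equiv0$, which forces $e\le0$. Now~\eqref{eq:side} reads $0=\dot E=-e^2$. Hence $(s,q)=(0,d)$ on the whole limit set. \qed

\subsection{Proof of Theorem~\ref{t3}}

There is no equilibrium with $q=0$, since there $\dot b_i=b_i/4$. For $q>0$, equation~\eqref{eq:z} is stationary exactly when $b_i=5-4S$ for all $i$. This makes all $b_i$ equal, and hence equal to $b^*$.

The quadratic function
\[
W=\tfrac12\sum_i(b_i-b^*)^2+2\,(S-Nb^*)^2
\]
has its strict minimum at this point, and $\partial W/\partial b_i=b_i+4S-(4N+1)b^*=z_i$. Therefore
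\[
\dot W=-\sum_i\frac{b_i}{4S+b_i}\,z_i^2,
\]
which is negative at every other point. Lyapunov's theorem gives asymptotic stability. \qed

\subsection{Proof of Theorem~\ref{t4}}

For BBRv2, identity~\eqref{eq:E} reads $\frac14x_i=\frac54\delta_i-1$, that is, $x_i=5\delta_i-4$. The stated delays give $\delta_i=(4N+1)/(5N)$. The identity then says $x_i=1/N$, and these rates do sum to $1$. Finally, $b_i=x_i/\delta_i=b^*$. \qed

\subsection{Proof of Theorem~\ref{t5}}

The estimates obey~\eqref{eq:z}. By the proof of Theorem~\ref{t3}, if they start near $(b^*,\dots,b^*)$, they stay near it and converge to it.

Suppose that $|S-S^*|\le\eta$ from time $t_0$ on, where $\eta>0$. By~\eqref{eq:lag}, $|q-q^*|$ decreases whenever it exceeds $d\eta$. Thus
\[
|q(t)-q^*|\le\max\bigl(|q(t_0)-q^*|,\ d\eta\bigr)\qquad\text{for }t\ge t_0 .
\]
With $t_0=0$, this proves stability. For $N\ge2$ it also keeps $q$ away from both ends of the buffer, so \eqref{eq:z} and~\eqref{eq:lag} remain valid. For $N=1$ the constraint $q\ge0$ acts only at $q=q^*$, so it does not affect the bound.

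Since $d+q$ is bounded, \eqref{eq:lag} also shows that $|q-q^*|$ decreases at a speed bounded away from zero while it exceeds $2d\eta$. So eventually $|q-q^*|\le2d\eta$. As $S\to S^*$, we can take $\eta$ arbitrarily small by taking $t_0$ large. Hence $q\to q^*$. \qed

\end{document}
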